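# The 7/8-Approximation Algorithm for MAX 3SAT: An Analysis by Hand

Claude

*Autonomous unpublished manuscript*

## Abstract

Karloff and Zwick showed that rounding an optimal solution of a semidefinite relaxation of MAX 3SAT with a random hyperplane gives, on satisfiable instances, an assignment whose expected weight is at least 7/8 of the optimum. Zwick extended this to all instances. Both proofs depend on a computer.

We give short proofs of both results, for the same relaxation and the same rounding, that can be checked by hand. The satisfiable case follows from classical Gaussian inequalities and one completion of a square. The general case follows from it by dilating the angles of a worst counterexample.

## 1 Introduction

MAX 3SAT is the problem of maximizing the weight of the satisfied clauses when each clause has *at most* three literals. A random assignment satisfies a clause on three distinct variables with probability 7/8, but does worse on shorter clauses. Yannakakis [Yan94] obtained a ratio of 3/4 for clauses of all lengths. Goemans and Williamson [GW95] introduced hyperplane rounding of semidefinite programs and obtained 0.878 for MAX CUT and MAX 2SAT. Håstad [Hås01] proved that no ratio above 7/8 is possible for MAX 3SAT unless $P=NP$, even on satisfiable instances.

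Karloff and Zwick [KZ97] matched this bound on satisfiable instances. Their main theorem is an inequality about four unit vectors. They express it in terms of the volume of a spherical tetrahedron, and reduce it to two parameters by estimating derivatives and determinants. Three cases remain, one of which is settled by a program that bounds a derivative on about 10,000 squares. They conjectured a second inequality, which covers all instances. Zwick [Zwi02] proved it with interval arithmetic; see Williams [Wil08] for an account. We know of no earlier proof of either inequality that avoids machine computation.

In this paper we prove both inequalities by hand. For the first, we keep two reductions from [KZ97]: we make two constraints tight, and we pass to the same two-parameter family. The second reduction now takes just two applications of Šidák's inequality for a pair of Gaussians. The three cases and the program are replaced by an identity for a $3\times3$ table of probabilities. No volumes are used. The whole argument is in Sections 4.1 and 4.2.

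The second inequality is proved in Section 4.3. The only further tool is Schläfli's formula, together with a classical consequence of it that we derive in Appendix A.

## 2 MAX 3SAT

We use the notation of [KZ97]. The variables are $x_1,\dots,x_n$, their negations are $x_{n+1},\dots,x_{2n}$, and $x_0$ is the constant FALSE. An instance gives each clause $x_i\vee x_j\vee x_k$ a weight $w_{ijk}\ge0$. Shorter clauses are padded with $x_0$. The largest weight that an assignment can satisfy is denoted by $\mathit{opt}$.

## 3 The Approximation Algorithm

For unit vectors $v_0,v_1,v_2,v_3$, let $d_{ij}=1-v_i\cdot v_j$ and
$$
\mathit{relax}(v_0,v_1,v_2,v_3)=\min\Big\{1,\ \min_\Gamma\ \frac14\sum_{ij\in\Gamma}d_{ij}\Big\},
$$
where $\Gamma$ ranges over the three 4-cycles on $\{0,1,2,3\}$. This is the function used in [KZ97]. For example, the cycle $0,2,1,3$ contributes $\big(4-(v_0+v_1)\cdot(v_2+v_3)\big)/4$.

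The algorithm of Karloff and Zwick has two steps.

1. Maximize $\sum w_{ijk}\,\mathit{relax}(v_0,v_i,v_j,v_k)$ over unit vectors $v_0,\dots,v_{2n}$ with $v_{n+i}=-v_i$ for $1\le i\le n$. This is a semidefinite program.
2. Draw a standard Gaussian vector $g$. Make $x_i$ true if and only if $v_i\cdot g$ and $v_0\cdot g$ have different signs.

The value of the program is at least $\mathit{opt}$. Indeed, encode an assignment by $v_i=v_0$ for false literals and $v_i=-v_0$ for true ones. In a satisfied clause every 4-cycle has at least two edges with $d_{ij}=2$, so $\mathit{relax}=1$.

**Theorem 3.1** *On every instance, rounding an optimal solution of the program gives expected weight at least $\frac78\mathit{opt}$. For integer weights, this guarantee can be achieved in randomized polynomial time.*

**Proof:** By Theorem 4.3 below, each clause is satisfied with probability at least $\frac78\mathit{relax}$. Summing over the clauses gives the first statement. On a satisfiable instance every clause of positive weight has $\mathit{relax}=1$, so Theorem 4.2 suffices.

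The program can be solved to additive error $\epsilon$ in time polynomial in its size and $\log(1/\epsilon)$ [GLS88]. Working to polynomially many bits, we therefore obtain expected weight at least $\frac78\mathit{opt}-\frac18$. A device from [KZ97] removes the loss. If no variable occurs with both signs in clauses of positive weight, the instance is trivial. Otherwise, try both values of such a variable, run the algorithm on the remaining clauses, and keep the better result. The value taken in an optimal assignment satisfies some weight $w\ge1$ outright, and $w+\frac78(\mathit{opt}-w)-\frac18\ge\frac78\mathit{opt}$. □

## 4 The Performance Ratio of the Algorithm

Fix four unit vectors $v_0,\dots,v_3$. They need not be distinct, so short clauses are included. Let $R=(\rho_{ij})$ be their Gram matrix, let $\theta_{ij}=\arccos\rho_{ij}$, and let $X_i=v_i\cdot g$. Write
$$
r=\mathit{relax}(v_0,v_1,v_2,v_3),\qquad p=\Pr[X_0,X_1,X_2,X_3\text{ have the same sign}].
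$$
The clause is satisfied with probability $1-p$. Both $p$ and $r$ are symmetric in the four vectors. Both are continuous on the compact set of *Gram matrices*, by which we mean positive semidefinite $4\times4$ matrices with unit diagonal. Call $R$ *bad* if $1-p<\frac78r$.

### 4.1 Classical Facts and Dependent Vectors

We use three standard facts.

* **Goemans and Williamson [GW95].** The signs of $X_i$ and $X_j$ differ with probability $\theta_{ij}/\pi$. Moreover,
$$
\frac\theta\pi\ \ge\ \frac7{16}(1-\cos\theta)\qquad(0\le\theta\le\pi).\tag{1}
$$
* **Slepian [Sle62].** If $R\le R'$ entrywise and both are Gram matrices, then $p(R)\le p(R')$.
* **Šidák [Šid67].** If $(G,H)$ is a centered Gaussian pair and $s,t\ge0$, then
$$
\Pr[\,|G|\le s,\ |H|>t\,]\ \le\ \Pr[\,|G|\le s\,]\,\Pr[\,|H|>t\,].\tag{2}
$$
This holds because $\Pr[\,|G|\le s\mid H\,]$ is a nonincreasing function of $|H|$.

**Lemma 4.1** *If $R$ is bad and singular, then its kernel is spanned by a single vector $y$, and $y_0y_1y_2y_3<0$.*

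**Proof:** Suppose that $\sum y_iv_i=0$ with $y\ne0$ and $y_0y_1y_2y_3\ge0$. Choose $\sigma\in\{\pm1\}^4$ with $\prod\sigma_i=1$ and $\sigma_iy_i\ge0$ for all $i$. Since $\sum y_iX_i=0$, the sign pattern of $X$ is almost surely different from $\pm\sigma$.

If $\sigma$ is constant, then $p=0$. Otherwise $\sigma$ has two entries of each sign, and the pairs with opposite signs form a 4-cycle $\Gamma$. Every nonconstant pattern other than $\pm\sigma$ cuts exactly two edges of $\Gamma$. By (1),
$$
1-p=\frac12\sum_{ij\in\Gamma}\frac{\theta_{ij}}\pi\ \ge\ \frac7{32}\sum_{ij\in\Gamma}d_{ij}\ \ge\ \frac78r .
$$
In neither case is $R$ bad.

Thus the coordinates of every nonzero kernel vector have negative product. A kernel of dimension two or more would contain a nonzero vector with a zero coordinate, so the dimension is one. □

In the situation of the lemma, zero is a simple eigenvalue of $R$. Hence, for symmetric $\Delta$,
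$$
y^{T}\Delta y>0\quad\Longrightarrow\quad R+\delta\Delta\text{ is positive definite for all small }\delta>0.\tag{3}
$$

### 4.2 Clauses of Relaxed Value 1

The first theorem below is Theorem 4.2 of [KZ97]. The second is their Conjecture 4.3, first proved in [Zwi02].

**Theorem 4.2** *For any four unit vectors with $r=1$, we have $p\le\frac18$.*

**Theorem 4.3** *For any four unit vectors, $1-p\ge\frac78r$.*

Four orthonormal vectors have $r=1$ and $p=\frac18$, so both bounds are tight.

**Proof of Theorem 4.2:** Put
$$
a=\rho_{01}+\rho_{23},\qquad b=\rho_{02}+\rho_{13},\qquad c=\rho_{03}+\rho_{12}.
$$
The condition $r=1$ consists of the three constraints $a+b\le0$, $a+c\le0$ and $b+c\le0$. Suppose that some Gram matrix satisfies them and has $p=p_0>\frac18$.

**Step 1: Making two constraints tight.** Among the Gram matrices with $r=1$ and $p\ge p_0$, take one whose entries have the largest sum. It is bad. Renumber the vectors so that $a\ge b\ge c$.

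One of $\rho_{03}$ and $\rho_{12}$ can be raised slightly without losing positive semidefiniteness. This is clear if $R$ is nonsingular. Otherwise, Lemma 4.1 gives $y_0y_3>0$ or $y_1y_2>0$, and (3) applies. By Slepian's inequality the change does not decrease $p$, so it must violate a constraint involving $c$. As $b+c\le a+c\le a+b\le0$, this forces
$$
b=c=-a\le0.\tag{4}
$$
Mixing $R$ with a small multiple of the identity preserves (4) and $p>\frac18$. We may therefore assume that $R$ is nonsingular.

**Step 2: Decoupling.** Let
$$
U=X_0+X_1,\qquad U'=X_0-X_1,\qquad V=X_2+X_3,\qquad V'=X_2-X_3 .
$$
Then $p=2\Pr[\mathcal E]$, where $\mathcal E$ is the event $\{U\ge|U'|,\ V\ge|V'|\}$. By (4),
$$
\begin{gathered}
\operatorname{Cov}(U,U')=\operatorname{Cov}(V,V')=\operatorname{Cov}(U',V')=0,\qquad \operatorname{Cov}(U,V)=-2a,\\
\operatorname{Var}U=2a+\operatorname{Var}V',\qquad \operatorname{Var}V=2a+\operatorname{Var}U'.
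\end{gathered}\tag{5}
$$
To *decouple* one of the four variables is to replace it by a variable with the same distribution that is independent of the other three. Decoupling $U'$ or $V'$ preserves (5) and nondegeneracy.

**Claim 4.4** *Let $(U,U',V,V')$ be a nondegenerate centered Gaussian vector satisfying (5). If $\mathbb E[V\mid U,V']\le|V'|$ whenever $U\ge0$, then decoupling $U'$ does not decrease $\Pr[\mathcal E]$.*

**Proof of Claim 4.4:** Let $Y=V-\mathbb E[V\mid U,V']$. The pair $(U',Y)$ is uncorrelated with $(U,V')$, and so is independent of it. Condition on $(U,V')$. Only $U\ge0$ matters, and then $t=|V'|-\mathbb E[V\mid U,V']$ is nonnegative. By central symmetry and (2), the conditional probability of $\mathcal E$ is
$$
\Pr[\,|U'|\le U,\ Y\ge t\,]=\tfrac12\Pr[\,|U'|\le U,\ |Y|\ge t\,]\le\Pr[\,|U'|\le U\,]\,\Pr[\,Y\ge t\,].
$$
The last expression is the conditional probability of $\mathcal E$ after decoupling. □

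Choose $\mu$ and $\nu$ so that $\tilde U=U-\mu V'$ is uncorrelated with $V'$, and $\tilde V=V-\nu U'$ is uncorrelated with $U'$. By (5), $\operatorname{Cov}(\tilde U,\tilde V)=-2a$. By the Cauchy–Schwarz inequality, one of $\tilde U,\tilde V$ has variance at least $2a$. The situation is symmetric in $(U,U')$ and $(V,V')$, so assume that it is $\tilde U$. Since
$$
\operatorname{Var}\tilde U=2a+(1-\mu^2)\operatorname{Var}V',
$$
we get $|\mu|\le1$. Also, $\kappa=2a/\operatorname{Var}\tilde U$ lies in $[0,1]$. Thus, when $U\ge0$,
$$
\mathbb E[V\mid U,V']=-\kappa\tilde U=-\kappa U+\kappa\mu V'\le|V'|,
$$
and the claim lets us decouple $U'$.

After this, $\mathbb E[U\mid V,U']=-2aV/\operatorname{Var}V$, which is at most $0$ when $V\ge0$. The claim, with the two pairs exchanged, lets us decouple $V'$ as well. It remains to show that $2\Pr[\mathcal E]\le\frac18$ when $U'$, $V'$ and $(U,V)$ are independent.

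**Step 3: Completing a square.** By (5) we may write
$$
U=V''+Z,\qquad V=U''-Z,
$$
where $Z$ is a centered Gaussian of variance $2a$, the variables $U''$ and $V''$ are copies of $U'$ and $V'$, and all five are independent. Let $S=V''+U'$ and $T=V''-U'$. The pair $(U''+V',U''-V')$ is independent of $(S,T)$ and is distributed as $(S,-T)$. Given $Z=z$, the probability of $\mathcal E$ is therefore
$$
F(z)=\Pr[S\ge-z,\ T\ge-z]\cdot\Pr[S\ge z,\ T\le-z].
$$
As $Z$ is symmetric, it suffices to prove that $F(z)+F(-z)\le\frac18$ for every $z\ge0$.

The distribution of $(S,T)$ is unchanged when its coordinates are exchanged, or when both are negated. Cutting each axis at $\pm z$ thus gives a table of probabilities of the following form.

| | $T<-z$ | $-z\le T\le z$ | $T>z$ |
|---|:-:|:-:|:-:|
| $S<-z$ | $A$ | $C$ | $B$ |
| $-z\le S\le z$ | $C$ | $D$ | $C$ |
| $S>z$ | $B$ | $C$ | $A$ |

We have $2A+2B+4C+D=1$ and
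$$
F(z)+F(-z)=(A+2C+D)B+A(B+2C+D).
$$
Negating $T$ exchanges $A$ and $B$ and leaves this expression unchanged. So we may assume that the density $f(s,t)$ of $(S,T)$ is proportional to $e^{-\alpha(s^2+t^2)+\beta st}$ with $\beta\ge0$. It then has the familiar total positivity property: for $s>s'$ and $t<t'$,
$$
\frac{f(s,t)f(s',t')}{f(s,t')f(s',t)}=e^{\beta(s-s')(t-t')}\le1 .
$$
Clear the denominator and integrate over $s>z$, $t<-z$ and $s',t'\in[-z,z]$. This gives $BD\le C^2$. Finally, writing $1=(2A+2B+4C+D)^2$ and expanding,
$$
1-8\big(F(z)+F(-z)\big)=(2A-2B-D)^2+8\,(2C^2+CD-BD)\ \ge\ 0 .
$$
Hence $p\le\frac18$, a contradiction. □

**Remark.** For satisfiable instances, Theorem 4.2 also suffices when the program is solved only approximately. Suppose that $r\ge1-\epsilon$, with $\epsilon\le\frac13$, and let $s_0,\dots,s_3$ be unit vectors with pairwise inner products $-\frac13$. The vectors $(\sqrt{1-3\epsilon}\,v_i,\sqrt{3\epsilon}\,s_i)$ have $\mathit{relax}=1$, because $(1-3\epsilon)(1-\epsilon)+4\epsilon\ge1$. Each makes an angle $O(\sqrt\epsilon)$ with $(v_i,0)$, so $p\le\frac18+O(\sqrt\epsilon)$. Thus the satisfiable case of Theorem 3.1 needs nothing from the rest of the paper.

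### 4.3 Clauses of Arbitrary Relaxed Value

We first see what can be learned from three of the four vectors.

**Lemma 4.5** *Let $R$ be bad, let $\theta$ be its largest angle, and let $e=2r-(1-\cos\theta)$. Then $\theta<\frac{3\pi}4$ and $e>\frac14$.*

**Proof:** By (1), $\frac78r>1-p\ge\frac\theta\pi\ge\frac7{16}(1-\cos\theta)$, so $e>0$. Since $r\le1$, we can write $e=1-\cos\varphi$ with $0<\varphi\le\pi-\theta$.

Say $\theta=\theta_{23}$. The cycle $0,2,1,3$ gives $d_{02}+d_{03}+d_{12}+d_{13}\ge4r$, so we may assume that $d_{02}+d_{03}\ge2r$. In other words,
$$
\cos\theta_{02}+\cos\theta_{03}\le\cos\theta+\cos\varphi.\tag{6}
$$
Let $\psi=\theta_{02}+\theta_{03}-\theta$, which is nonnegative by the triangle inequality on the sphere. We claim that $\psi\ge\varphi$. If not, the angles $\theta_{02},\theta_{03}$ lie in $[\psi,\theta]$ and have sum $\theta+\psi<\pi$. The formula $\cos x+\cos x'=2\cos\frac{x+x'}2\cos\frac{x-x'}2$ then gives
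$$
\cos\theta_{02}+\cos\theta_{03}\ge\cos\theta+\cos\psi>\cos\theta+\cos\varphi,
$$
contrary to (6).

A hyperplane cuts either zero or two edges of the triangle $0,2,3$. Hence $1-p\ge(\theta+\theta_{02}+\theta_{03})/(2\pi)\ge\frac\theta\pi+\frac\varphi{2\pi}$. As $R$ is bad, it follows that $h(\varphi)<0$, where
$$
h(x)=\frac\theta\pi+\frac x{2\pi}-\frac7{16}(2-\cos\theta-\cos x).
$$
Note that $h(0)\ge0$ by (1).

If $\theta\ge\frac{3\pi}4$, then $h$ is concave on $[0,\pi-\theta]$ and $h(\pi-\theta)=\frac\theta{2\pi}-\frac38\ge0$. So $h(\varphi)\ge0$, a contradiction.

If $e\le\frac14$, then $\varphi\ge\sqrt{2e}\ge2\sqrt2\,e$. So $h(\varphi)\ge h(0)+\big(\frac{\sqrt2}\pi-\frac7{16}\big)e\ge0$, again a contradiction. □

For nonsingular $R$, let $K=\det(R)\,R^{-1}$ be its adjugate. Define angles $\ell_{ij}\in(0,\pi)$ by
$$
\cos\ell_{ij}=\frac{K_{km}}{\sqrt{K_{kk}K_{mm}}},\qquad\{i,j,k,m\}=\{0,1,2,3\}.
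$$
We need the following classical facts, which are derived in Appendix A.

**Lemma 4.6** *For nonsingular $R$,*
$$
\frac{\partial(1-p)}{\partial\theta_{ij}}=\frac{\ell_{ij}}{2\pi^2}\qquad\text{and}\qquad\sum_{i<j}\theta_{ij}\,\frac{\partial(1-p)}{\partial\theta_{ij}}\ \le\ 1-p .
$$

**Proof of Theorem 4.3:** Let $R$ minimize $\Phi=1-p-\frac78r$, and suppose that $\Phi(R)<0$. Then $R$ is bad, and $r<1$ by Theorem 4.2.

**Case 1: $R$ is singular.** By Lemma 4.1, after renumbering, the kernel is spanned by a vector $y$ with $y_0<0<y_1,y_2,y_3$. In particular, no two of the vectors are parallel. Raise $\rho_{23}$ and lower $\rho_{01}$ by the same small $\delta>0$. This leaves $r$ unchanged, and by (3) it makes $R$ positive definite. By Lemma 4.6,
$$
2\pi^2\,\frac{dp}{d\delta}=\frac{\ell_{23}}{\sin\theta_{23}}-\frac{\ell_{01}}{\sin\theta_{01}} .
$$
As $\delta\to0$, the adjugate tends to a positive multiple of $yy^T$. So $\ell_{23}\to\pi$ and $\ell_{01}\to0$, while both sines have positive limits. Thus $p$ increases for small $\delta$, which contradicts minimality.

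**Case 2: $R$ is nonsingular.** Multiply all six angles by $1+t$. For small $t$ we still have a Gram matrix. Primes will denote right derivatives at $t=0$. Lemma 4.6 says that $(1-p)'\le1-p$. We show that $r'>r$.

Since $r<1$, there is a cycle $\Gamma$ with $\sum_{ij\in\Gamma}d_{ij}=4r<4$ and
$$
4r'=\sum_{ij\in\Gamma}\theta_{ij}\sin\theta_{ij}=\sum_{ij\in\Gamma}q(\theta_{ij})\,d_{ij},\qquad\text{where } q(x)=x\cot\frac x2 .
$$
The function $q$ decreases on $(0,\pi)$, and
$$
q\Big(\frac{2\pi}3\Big)=\frac{2\pi}{3\sqrt3}>1+\frac15,\qquad q\Big(\frac{3\pi}4\Big)=\frac{3\pi}4(\sqrt2-1)>1-\frac1{40}.
$$
By Lemma 4.5, all the angles are below $\frac{3\pi}4$, and the two smallest $d_{ij}$ on $\Gamma$ have sum at least $4r-2(1-\cos\theta)=2e>\frac12$. Each of these two is below $\frac43$, because all four sum to less than $4$. Their angles are therefore below $\frac{2\pi}3$. It follows that
$$
4r'-4r=\sum_{ij\in\Gamma}\big(q(\theta_{ij})-1\big)d_{ij}\ >\ \frac15\cdot\frac12-\frac1{40}\cdot4=0 .
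$$
Hence $\Phi'<\Phi<0$, which again contradicts minimality. □

## 5 Concluding Remarks

The only numerical estimate in the proof of Theorem 4.2 is the Goemans–Williamson inequality (1). Theorem 4.3 needs three more: $\sqrt2/\pi>7/16$ and the two values of $q$ above.

The ratio 7/8 should not be expected for clauses of all lengths. Brakensiek, Huang, Potechin and Zwick [BHPZ26] recently showed that it is unattainable when clauses of length up to five are allowed, assuming the Unique Games Conjecture and $P\ne NP$.

## A Proof of Lemma 4.6

Schläfli's formula [Sch58] concerns the volume of a nondegenerate tetrahedron in $S^3$ as a function of its six dihedral angles. It states that the derivative with respect to the angle at an edge is half the length of that edge.

Place $v_0,\dots,v_3$ in $\mathbb R^4$. The dual basis has Gram matrix $R^{-1}$. Normalize it to unit vectors $u_0,\dots,u_3$, so that $\ell_{ij}$ is the angle between $u_k$ and $u_m$. The tetrahedron $\{x\in S^3: v_i\cdot x\ge0\text{ for all }i\}$ has vertices $u_0,\dots,u_3$. Its volume is $\pi^2p$, since $S^3$ has volume $2\pi^2$. Its edge $u_ku_m$ has length $\ell_{ij}$ and dihedral angle $\pi-\theta_{ij}$. Schläfli's formula therefore reads
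$$
dp=-\frac1{2\pi^2}\sum_{i<j}\ell_{ij}\,d\theta_{ij},
$$
which is the first statement.

For the second we use a classical duality argument (see [Mil94]). Let $p^*$ be the probability that $u_0,\dots,u_3$ lie on one side of a random hyperplane. Exchanging the roles of the two bases gives $dp^*=-\frac1{2\pi^2}\sum_{i<j}\theta_{ij}\,d\ell_{ij}$. Consequently,
$$
p+p^*+\frac1{2\pi^2}\sum_{i<j}\theta_{ij}\ell_{ij}
$$
is constant on the convex set of nonsingular Gram matrices. At the identity it equals $\frac18+\frac18+\frac34=1$. Since $p^*\ge0$, the second statement follows. □
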